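# A Short Proof of the Guarantee for Elastic Hyperparameter Tuning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperparameter tuning on the cloud is limited by a deadline and a cost budget. Dunlap et al. designed SEER for this setting and stated a high-probability bound on the loss of its output. Their argument passes through three lemmas and omits several steps.

In this work, we prove the bound directly, using one exponential moment and one elimination stage. The published statement is false as printed, so we prove it with four repairs. Two of these are already implicit in the published proof. The other two require enough samples and enough training time, and they hold automatically in an explicit range of parameters. In that range the constant in the bound improves from 4 to 5/2. Counterexamples show that none of the four repairs can be dropped.

## 1 INTRODUCTION

A tuning algorithm must decide which configurations to abandon before it has seen their final losses. *Successive halving* (SH) does this in stages: it trains the remaining candidates, ranks them, and keeps a fixed fraction. SEER [3] runs several SH brackets side by side, each with a different number of resources per trial. Its guarantee [3, Theorem 2] says that, if training converges fast enough, the error of the returned model is at most four times that of a small quantile of the search space.

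The published proof sorts the sampled configurations, bounds a sum over the sorted sample, converts that bound into a sufficient budget, and follows the leading configurations through the eliminations. We show that it is enough to examine *the stage at which the last good trial is discarded*. At that stage the largest gap $L$ among the survivors satisfies $L\le\epsilon+L/2$, where $\epsilon$ is the target gap.

The statement itself needs care, since it fails even for one bracket with constant learning curves. No proof of the literal statement is therefore possible. We make the following repairs.

1. Trials stay in their brackets, as the published proof assumes.
2. Both terms of the hypothesis use the speed of the same bracket, as in the last display of the published proof.
3. That bracket draws enough samples.
4. That bracket trains its finalists for long enough.

This paper makes three contributions. First, we give a short, self-contained proof of the repaired theorem, with the published quantile, confidence and error bound. Second, we give a bound that remains valid without repairs 3 and 4. Third, we show that omitting any one repair leaves a false statement.

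## 2 RELATED WORK

**Successive halving** was introduced for stochastic bandits by Karnin et al. [6]. Jamieson and Talwalkar [5] analyzed it for arbitrary convergent losses. The envelope $\gamma$, and its use in comparing two partially trained models, come from their work.

The analysis of **Hyperband** by Li et al. [7] is the closest earlier argument, and it is the one that [3] adapts. Their Theorem 1 gives a sufficient budget for SH through a case analysis over the stages. Their Lemma 2 bounds that budget for a random sample. We borrow two ideas from them: concentrating a sum of values of $\gamma^{-1}$, and observing that a good trial can only be displaced by nearly good ones. Brandt et al. [2] prove sufficient budgets of the same form for incremental variants of SH.

Counting the poor arms that outrank a good arm goes back at least to **median elimination** [4]. Aziz et al. [1] and Zhao et al. [8] follow the whole set of good arms in stochastic SH. Our proof invokes no result from any of these papers. We know of no other proof or correction of the SEER guarantee.

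## 3 METHOD

### 3.1 Overview of SEER

We use the setting of the published theorem: $p_{\min}=t_{\min}=1$, $p_{\max}=\infty$, and a tight deadline constraint. The parameters are $\eta>1$ and $\nu\ge1$. From the deadline $T$ and budget $B$, SEER computes $R>1$ and $q\ge 1$, called $R_\star$ and $q_\star$ in [3]. With $K=\lceil\log_\eta R\rceil$, tightness means

$$T=\frac{R\eta}{\eta-1}\left(1-\eta^{-K}\right),$$

and $q$ is the largest integer with $q\nu^{q-1}RK\le B$.

There are $K$ stages, and stage $k$ lasts $t_k=R\eta^{k-K}$. Bracket $j\le q$ starts with $N_j$ trials and gives each of them $p_j$ resources, where

$$N_j=\lfloor\eta^{K-1}\nu^{q-j}\rfloor,\qquad p_j=\nu^{j-1}.$$

Leftover budget may fund one more bracket. The output is the trial with the smallest observed loss at the end of stage $K$. We denote this loss by $\widehat\ell$.

### 3.2 Elimination Rules

Three rules for ending a stage $k<K$ appear in [3]. Ties may be broken arbitrarily.

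**Separate:** Bracket $j$ keeps its best $\lfloor N_j/\eta^k\rfloor$ trials, and no trial changes bracket. This is the rule analyzed in [3, Appendix A].

**Transfer:** Each bracket eliminates as above. The survivors are then reassigned, with lower losses going to faster brackets [3, Section 3].

**Pooled:** The best $\lfloor n/\eta^k\rfloor$ trials overall are kept and then reassigned, where $n$ is the total initial number of trials [3, Section 5].

### 3.3 Comparison with Prior Work

Our proof assigns each trial a weight, namely the training time after which all losses are accurate to a quarter of that trial's gap. It differs from [3, 7] in two ways.

First, good trials get weight zero. We can afford this because we count survivors only once no good trial is left. The weights are then independent and bounded, with no order statistics in their definition, so Markov's inequality replaces the sampling lemma.

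Second, we measure accuracy on the scale of the worst survivor's own gap. The resulting inequality bounds that gap in terms of itself. This replaces the sufficient-budget lemma, along with its pairwise separation times and threshold index. No union bound over stages or brackets is needed.

## 4 THEORETICAL ANALYSIS

We state the results here and prove them in Appendix A. We begin with the arithmetic of the schedule.

**Fact 1.** *We have $t_1>1$, $\sum_{k\le K}t_k=T$, and $N_jt_1\ge R\nu^{q-j}/2$ for all $j\le q$.*

The model is that of [3], with monotonicity understood in the weak sense. A configuration $x$ trained on one resource for time $t$ has loss $\ell(x,t)\in[0,1]$, which converges to $\ell^\infty(x)$. Let $\ell^\star=\inf_x\ell^\infty(x)$, and call $\Delta(x)=\ell^\infty(x)-\ell^\star$ the *gap* of $x$. Let $\gamma$ be the smallest decreasing function with $|\ell(x,t)-\ell^\infty(x)|\le\gamma(t)$ for all $x$ and $t$. Put $\gamma^{-1}(y)=\inf\{t\ge0:\gamma(t)\le y\}$, so that $t>\gamma^{-1}(y)$ implies $\gamma(t)\le y$.

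Training for time $t$ on $p$ resources advances a trial by *effective time* $\lambda(p)t$. Here $\lambda(1)=1$, $\lambda$ is increasing, and $\lambda(p)/p$ is decreasing.

Configurations are drawn i.i.d., and $F$ is the CDF of their terminal loss. Its quantile function is $F^{-1}(u)=\inf\{y:F(y)\ge u\}$ (the inequality is misprinted in [3]). For $u\in(0,1]$, write

$$\epsilon(u)=F^{-1}(u)-\ell^\star,\qquad G(u)=\gamma^{-1}\!\left(\frac{\epsilon(u)}4\right),\qquad I(u)=\int_u^1G(t)\,\mathrm dt .$$

Let $\delta\in(0,1)$ and $u_\star=\log(2q/\delta)/R$. Whenever $u_\star$ is used as a quantile level, it is assumed to be at most 1. The published theorem asserts that

$$\min_{j\le q}\left(\frac{2\eta}{\lambda(\nu^{q-j})}\,I(u_\star)+\frac{20\eta^2\log(2q/\delta)}{3R\nu^{q-j}\lambda(\nu^j)}\,G(u_\star)\right)\le1 \tag{1}$$

implies $\widehat\ell-\ell^\star\le4\epsilon(u_\star)$ with probability at least $1-\delta$.

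The published proof uses the speed $\lambda(p_j)$ of one bracket in both denominators. We call the $j$-th inequality in (1), with this change, the *matched condition* for bracket $j$. It implies hypothesis (2) below at $u=u_\star$, because $5\eta\log(2/\delta)\le\frac{20}3\eta^2\log(2q/\delta)$.

**Theorem 2.** *Run SEER with the separate rule, and let $u\in(0,1]$ and $\delta\in(0,1)$. Suppose that a bracket $j\le q$ with $N_j\ge\eta^{K-1}$ satisfies*

$$\frac{2\eta}{\lambda(p_j)}\,I(u)+\frac{5\eta\log(2/\delta)}{R\nu^{q-j}\lambda(p_j)}\,G(u)\le1. \tag{2}$$

*Then, with probability at least $1-\delta/2-e^{-N_ju}$,*

$$\widehat\ell-\ell^\star\le\max\left\{\tfrac52\epsilon(u),\ \epsilon(u)+\gamma\big(T\lambda(p_j)\big)\right\}. \tag{3}$$

*In particular, if (2) holds at $u=u_\star$, and*

$$\text{(a)}\ \ N_j\ge R,\qquad\qquad\text{(b)}\ \ \gamma\big(T\lambda(p_j)\big)\le3\epsilon(u_\star),$$

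*then $\widehat\ell-\ell^\star\le4\big(F^{-1}(u_\star)-\ell^\star\big)$ with probability at least $1-\delta$. For $j=1$, these conclusions also hold under the pooled rule.*

The requirement $N_j\ge\eta^{K-1}$ says only that the bracket is nonempty in the last stage. It follows from (a), and it always holds when $\eta$ is an integer.

Conditions (a) and (b) are often automatic. Suppose that $\eta$ is an integer, that bracket $j$ satisfies the matched condition, and that

$$\eta\le\nu^{q-j}<\tfrac{20}3\eta^2\log(2q/\delta).$$

The left inequality gives $N_j\ge\eta^K\ge R$. The right inequality and the matched condition give $G(u_\star)<R\lambda(p_j)\le T\lambda(p_j)$, so $\gamma(T\lambda(p_j))\le\epsilon(u_\star)/4$. Thus (3) yields the published conclusion with $5/2$ in place of $4$. For the defaults $\eta=4$ and $\nu=2$, with $\delta\le0.1$ and $q\le10$, this range contains every $j\le q-2$.

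If (a) fails, we can instead enlarge the quantile. Since $I$ and $G$ are decreasing, (2) persists as $u$ grows. For integer $\eta$ we have $N_j\ge R/\eta$, so (3) holds with probability at least $1-\delta$ at $u=\eta u_\star$, provided this is at most 1.

Our last result shows that each repair is needed.

**Proposition 3.** *Take $u=u_\star$ in (2). In each of the following situations there is an instance that satisfies (1) but has $\mathbb P\big(\widehat\ell-\ell^\star>4\epsilon(u_\star)\big)>\delta$.*

*(i) Any of the three rules is used, and some bracket satisfies (2) and (b).*

*(ii) Any of the three rules is used, and some bracket satisfies (2) and (a).*

*(iii) The transfer or pooled rule is used, and some bracket satisfies (2), (a) and (b).*

*(iv) The separate rule is used, the $j=1$ term of (1) is at most 1, and bracket 1 satisfies (a) and (b).*

## 5 CONCLUSION

**Limitations:** We prove a repaired form of the published theorem, since the printed form is false. We give no guarantee for the transfer rule with several brackets, which by Proposition 3(iii) requires different hypotheses. Our examples show that the repairs cannot be deleted, but not that they are the weakest possible. They are worst cases and do not bear on the experiments in [3].

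**Summary:** The repaired guarantee for SEER follows from one tail bound and one comparison, made when the last good trial is eliminated. The same argument improves the constants and allows atoms in $F$, jumps in $\gamma$, and rounded bracket sizes.

## A PROOFS OF THEORETICAL RESULTS

**Proof of Fact 1.** The first claim follows from $R>\eta^{K-1}$, and the second is a geometric sum. The third follows from $\lfloor y\rfloor\ge y/2$ for $y\ge1$. □

**Proof of Theorem 2.** Write $\epsilon,G,I$ for the values at $u$, and put $s=\lambda(p_j)$ and $a=\log(2/\delta)$. Consider the trials of bracket $j$, or all trials in the pooled case, and let $N\ge N_j$ be their number. They train at speed at least $s$, and the best $\lfloor N/\eta^k\rfloor\ge1$ of them survive stage $k<K$.

Multiply (2) by $Nt_1s/\eta$. By Fact 1, and since $a>2/3$ gives $a+1\le5a/2$, we obtain

$$2NI+(a+1)G\le Nt_1s/\eta. \tag{4}$$

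*The sample.* Call $x$ *good* if $\Delta(x)\le\epsilon$. Give it weight $w(x)=0$ if it is good, and $w(x)=\gamma^{-1}(\Delta(x)/4)$ otherwise. Then $0\le w\le G$. A random gap is distributed as $\epsilon(U)$ with $U$ uniform on $(0,1)$, and $U\le u$ makes the trial good. Hence a trial is good with probability at least $u$, and $\mathbb Ew\le I$.

Let $W$ be the total weight of the $N$ trials. If $G>0$, the inequality $e^y\le1+2y$ on $[0,1]$ gives

$$\mathbb E\,e^{W/G}\le(1+2I/G)^N\le e^{2NI/G}.$$

By Markov's inequality, $\mathbb P(W>2NI+aG)\le e^{-a}=\delta/2$. This also holds if $G=0$, since then $W=0$. So by (4), with probability at least $1-\delta/2-e^{-Nu}$, the sample contains a good trial and

$$W+G\le Nt_1s/\eta. \tag{5}$$

We work on this event.

*The last good trial.* If a good trial reaches stage $K$, then $\widehat\ell-\ell^\star\le\epsilon+\gamma(Ts)$, and (3) holds.

Otherwise, the last good trial is discarded at the end of some stage $k<K$. Let $L>\epsilon$ be the largest gap among the $m=\lfloor N/\eta^k\rfloor$ survivors. None of them is good, so each has weight at least $\gamma^{-1}(L/4)$. Also $G\ge\gamma^{-1}(L/4)$. By (5) and $m+1>N/\eta^k$,

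$$\gamma^{-1}(L/4)\le\frac{W+G}{m+1}<t_1\eta^{k-1}s=t_ks .$$

Thus, from the end of stage $k$ onward, every loss observed among our trials is within $L/4$ of its limit. The survivor with gap $L$ was preferred to a good trial, so

$$L-L/4\le\epsilon+L/4,\qquad\text{that is,}\qquad L\le2\epsilon .$$

At least one of the $m$ survivors reaches stage $K$. Hence $\widehat\ell-\ell^\star\le L+L/4\le5\epsilon/2$, which proves (3).

Finally, at $u=u_\star$, condition (a) gives $e^{-N_ju}\le\delta/(2q)\le\delta/2$, and condition (b) bounds the right side of (3) by $4\epsilon$. □

The rest of this appendix concerns only the counterexamples.

**Proof of Proposition 3.** In each example we choose $R$ and $q$, and set $T=\sum_kt_k$ and $B=q\nu^{q-1}RK$. SEER then computes these values of $R$ and $q$, with no budget left over. Every example has $\epsilon(u_\star)=0$, so it suffices to show that $\mathbb P(\widehat\ell>\ell^\star)>\delta$. We write $I$ and $G$ for the values at $u_\star$.

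*(i) Too few samples.* Take $\eta=4$, $\nu=2$, $R=16$, $q=1$ and $\delta=0.1$. There are four trials in a single bracket, and $u_\star=(\log20)/16<1/5$. Let each learning curve be constant, equal to $0$ with probability $1/5$ and to $1/2$ otherwise. Then $\gamma\equiv0$, so (1), (2) and (b) hold. However, $\widehat\ell=1/2$ with probability $(4/5)^4>0.4$.

*(ii) Too little training.* Take $\eta=4$, $\nu=2$, $R=16$, $q=12$, $\delta=0.1$ and $\lambda(p)=2p/(p+1)$. Then $T=20$ and $u_\star=(\log240)/16<0.35$. Let $\ell^\infty$ equal $0$ with probability $u_\star$ and $1/2$ otherwise, and put

$$\ell(x,t)=\ell^\infty(x)+\tfrac18\mathbb 1(t<40).$$

Then $I=0$ and $G=40$. At $j=1$, the expressions in (1) and (2) are at most $\frac{320}3\cdot\frac{0.35\cdot40}{2048}<1$, and (a) holds. Since $\lambda<2$, no trial reaches effective time 40. Hence $\widehat\ell\ge1/8>\ell^\star$ always.

*(iii) Moving trials.* Take $\eta=\nu=2$, $R=64$, $q=9$, $\delta=0.1$ and $\lambda(p)=p$. Then $t_k=2^k$, $T=126$, $N_i=2^{14-i}$ and $u_\star<1/8$. Use two types of configuration.

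| Type | Probability | Loss for $t<14$ | Loss for $t\ge14$ |
|---|---|---|---|
| good | $1/8$ | $1$ | $1/4$ |
| decoy | $7/8$ | $0$ | $1/2$ |

Here $I,G\le14$. Substitution shows that (1) holds at $j=1$, and that (2), (a) and (b) hold at $j=8$.

By Chebyshev's inequality, more than a quarter of bracket $i$ is good with probability at most $7/N_i$. So with probability above $0.99$, each of brackets 1–3 is at least three-quarters decoys. Assume this event. After stage 1, these decoys have effective time at most 8 and show loss 0. All other trials show at least $1/4$.

Under the pooled rule, at least 10752 decoys show 0 and only 8176 trials are kept. No good trial survives.

Under the transfer rule, brackets 1–3 keep only decoys. The 1008 survivors of the other brackets rank last, so they all move to bracket 1. Its other 3088 places go to decoys from brackets 1–3. After stage 2, those decoys have effective time at most 12 and still show 0. They fill all 2048 places that bracket 1 retains, so again no good trial survives.

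Under either rule, $\widehat\ell=1/2>\ell^\star$.

*(iv) Mismatched speeds.* Take $\eta=\nu=2$, $R=2^K\ge128$, $q\ge6$ and $\lambda(p)=\max\{1,32p/2^{q-1}\}$. We fix $\delta$, $q$ and $R$ below. Use three types.

| Type | Probability | Loss for $t<R$ | Loss for $t\ge R$ |
|---|---|---|---|
| good | $u_\star$ | $1/8$ | $0$ |
| decoy | $4/R$ | $0$ | $1/8$ |
| poor | the remainder | $1/2$ | $1/2$ |

Then $I=4$ and $G=R$. Bracket 1 satisfies (a) and (b), and the $j=1$ term of (1) is at most

$$\frac12+\frac{80\log(2q/\delta)}{3\cdot2^{q-1}}. \tag{6}$$

Put $M_i=2^{q-i}$. In bracket $i$, consider the stage $k<K$ with $2^{k+1}=R/\lambda(p_i)$. It ends before effective time $R$, so decoys have ranked first throughout. It keeps $M_i\lambda(p_i)=\max\{M_i,32\}$ trials. If the bracket drew at least that many decoys, only decoys survive in it.

The decoy counts are independent binomials with means $2M_i$. By Chebyshev's inequality, a bracket with $M_i\ge32$ draws too few with probability at most $2/M_i$, and these bounds sum to at most $1/8$. The counts in the other five brackets converge to Poisson variables with means $2,4,8,16,32$ as $R\to\infty$. Hence there is a constant $c>0$, independent of $q$ and $\delta$, such that for all large $R$ every finalist is a decoy with probability at least $c$. On that event, $\widehat\ell=1/8>\ell^\star$.

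Now fix $\delta<c$. Choose $q$ so that (6) is at most 1, and then choose $R$ large enough for the preceding bound and for $u_\star+4/R<1$. □
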